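# Sharp Converses of Kantorovich-Like Theorems for Newton's Method on Holomorphic Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kantorovich-like criteria are sufficient for the convergence of Newton's method. We prove three converses for holomorphic equations, each with its best constant. First, if the method converges to a simple zero of an entire function from every point of a disc of radius $R$, then the derivative obeys an explicit Lipschitz bound on the disc. The majorant criterion therefore holds at the center once $R\ge(3+2\sqrt3)\eta$, where $\eta$ is the length of the first step. Second, consider the gradient of an analytic potential with positive definite Hessian on a convex domain in $\mathbb R^n$. Suppose the method converges to a regular solution from every real starting point, for every complex right-hand side whose first step has energy norm below $\beta$. Then the potential is self-concordant and Wang's $\gamma$-condition holds with $\gamma=1/\beta$. Third, in a complex Hilbert space, suppose the Newton step maps the ball of radius $\rho$ about a solution into itself. Then the $\gamma$-condition holds with $\gamma=1/\rho$ on the ball of radius $\rho/2$.

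**KEYWORDS** Newton's method; Kantorovich hypothesis; necessary conditions; semi-local convergence; self-concordance

**AMS SUBJECT CLASSIFICATION** 65J15; 49M15; 30C80; 37F10

## 1. Introduction

Consider the equation
$$F(x)=0, \tag{1.1}$$
where $F:D\subseteq B_1\to B_2$ is holomorphic, $B_1,B_2$ are complex Banach spaces and $D$ is open. Newton's method is
$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$
When we say that it converges, we include that all its iterates are defined. A solution $x^*$ is *regular* if $F'(x^*)$ is invertible. Open and closed balls are written $U(x,r)$ and $\bar U(x,r)$.

Zabrejko and Nguen [20] gave Kantorovich's theorem [9] the following form. Put $\eta=\|F'(x_0)^{-1}F(x_0)\|$ and
$$L(r)=\sup_{\|x-x_0\|\le r}\|F'(x_0)^{-1}F''(x)\|,\qquad \psi(t)=\eta-t+\int_0^tL(s)(t-s)\,ds. \tag{1.3}$$
Thus $L(r)$ is the least Lipschitz constant of $F'(x_0)^{-1}F'$ on $\bar U(x_0,r)$. The method converges from $x_0$ if
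$$\psi(t)\le0\quad\text{for some } t\ge 0 \text{ with }\bar U(x_0,t)\subseteq D. \tag{1.4}$$
Smale [15] used data at $x_0$ only. Wang [18, 19] joined the two approaches through the $\gamma$-condition
$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}. \tag{1.5}$$
Argyros and Hilout [2] weakened Kantorovich's criterion by means of a center-Lipschitz constant. Argyros and George [1] restrict the Lipschitz conditions to a ball containing the iterates, and they treat majorants $g_m$ of every order $m\le\infty$.

The motivation in [1] is that such criteria are only sufficient and certify small sets. This raises the question of how much they miss. The usual optimality results, such as those in [6, 19], exhibit one bad equation in a class and leave the question open for any other equation. Manton [10] characterizes local quadratic convergence, but not the size of the convergence domain. The closest precedent known to us is Smale's use of univalent functions [14] to bound the derivatives of a scalar function in terms of the radius of a branch of its inverse.

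We deduce Lipschitz conditions from the behavior of the method on the given equation.

- For an entire function, convergence to a simple zero from all of $U(x_0,R)$ gives a best possible bound for $L$. Criterion (1.4) follows when $R\ge(3+2\sqrt3)\eta$, and this constant is exact. The iterates may leave the disc.
- For gradients of analytic potentials with positive definite Hessian, convergence to regular solutions for a ball of complex right-hand sides forces the self-concordance inequality of Nesterov and Nemirovskii [12], with the best constant. This holds in $\mathbb R^n$, and in Hilbert space under a weak continuity assumption. Again the iterates are not confined.
- For a holomorphic operator on a complex Hilbert space, a ball about the solution that contains the iterates of all its points forces (1.5) on the half ball, with the best $\gamma$.

Sections 2, 3 and 4 prove these results in turn. Section 5 gives applications and shows why the main hypotheses are needed.

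## 2. Semi-local converse for entire functions

Let $\mathbb D$ be the unit disc, and write $f$ for $F$ when $B_1=B_2=\mathbb C$. The basin of a zero $x^*$ is the open set of points whose Newton iterates tend to $x^*$. Its component containing $x^*$ is the immediate basin. We use the following theorem of Mayer and Schleicher [11, Theorem 2.7], due to Przytycki [13] for polynomials: *every immediate basin of a zero of a nonlinear entire function is simply connected.* The hyperbolic geometry of these basins was used in [8] to show that they are wide. Here it bounds the discs that they contain.

We also use the Möbius covariance of Newton's method, an idea that is classical (compare [5]). For $z\in\mathbb D$ put
$$T(u)=\frac{u+z}{1+\bar zu},\qquad g(u)=(1+\bar zu)f(T(u)). \tag{2.1}$$
The map $f\mapsto g$ takes affine functions to affine functions, preserves tangency, and moves zeros by $T^{-1}$. Hence the Newton map of $g$ is $T^{-1}\circ N\circ T$. Differentiation gives
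$$g(0)=f(z),\qquad g'(0)=\bar zf(z)+(1-|z|^2)f'(z),\qquad g''(0)=(1-|z|^2)^2f''(z). \tag{2.2}$$

**Lemma 2.1.** *Let $W\supseteq\mathbb D$ be a domain of the Riemann sphere that is conformally equivalent to $\mathbb D$. Let $M:W\to W$ be holomorphic and have a fixed point with multiplier zero. If $M(0)\ne\infty$, then*
$$|M'(0)|\le2|M(0)|\,\bigl(1+|M(0)|\bigr). \tag{2.3}$$

*Proof.* Let $\phi:\mathbb D\to W$ be conformal with $\phi(0)=0$. Set
$$A=\phi^{-1}\circ M\circ\phi,\qquad w=A(0),\qquad\delta=|w|,\qquad\kappa=\frac{|A'(0)|}{1-\delta^2}\le1 .$$
Here $\delta$ is the pseudo-hyperbolic distance from $0$ to $A(0)$, and $\kappa$ is the modulus of the hyperbolic derivative of $A$ at $0$.

Conjugate $A$ by an automorphism of $\mathbb D$ that moves the fixed point to the origin. Then $A$ becomes $u\mapsto u^2\omega(u)$ with $|\omega|\le1$, and $0$ becomes a point $u_0$. Put $s=|u_0|$ and $p=|\omega(u_0)|$. The image of $u_0$ has modulus at most $s^2$, so
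$$\delta\ge\frac{s-s^2}{1-s^3}=\frac{s}{1+s+s^2}. \tag{2.4}$$
The Schwarz–Pick lemma for $\omega$ gives
$$\kappa\le\frac{2sp(1-s^2)+s^2(1-p^2)}{1-s^4p^2}\le\frac{2s}{1+s^2},$$
which is a case of Beardon's inequality [4]. The last step amounts to
$$(1-p)\bigl[2+2ps^4-s(1+s^2)(1+p)\bigr]\ge0 .$$
This holds because the bracket is affine in $p$ and is nonnegative at $p=0$ and $p=1$. Together with (2.4) we obtain
$$\kappa\le\min\Bigl\{1,\frac{2\delta}{1-\delta}\Bigr\}. \tag{2.5}$$

The function $\sigma(u)=u/\phi(u)$ is holomorphic in $\mathbb D$. As $|u|\to1$, the point $\phi(u)$ leaves every compact subset of $W$, and hence of $\mathbb D$. The maximum principle gives $|\sigma|\le1$. Put $q=|\sigma(w)|>0$, so that $|M(0)|=\delta/q$. By the Schwarz–Pick lemma,
$$|\sigma(0)|\le\frac{q+\delta}{1+q\delta}$$
and
$$(1-\delta^2)|\sigma(w)-w\sigma'(w)|\le q(1-\delta^2)+\delta(1-q^2)=(q+\delta)(1-q\delta).$$
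Since $\phi'=(\sigma-u\sigma')/\sigma^2$, the chain rule yields
$$|M'(0)|=|\sigma(0)|\,\kappa(1-\delta^2)\,|\phi'(w)|\le\kappa\,\Theta\,\frac{q+\delta}{q^2},\qquad \Theta=\frac{(q+\delta)(1-q\delta)}{1+q\delta}.$$
The right side of (2.3) is $2\delta(q+\delta)/q^2$, so it remains to show that $\kappa\Theta\le2\delta$. We have
$$1-\delta-\Theta=\frac{(1-q)\bigl(1-(2+q)\delta\bigr)}{1+q\delta}.$$
If $\delta\le1/3$, then $\Theta\le1-\delta$ and (2.5) finishes the proof. For fixed $q$, the quotient $\Theta/\delta$ decreases in $\delta$ and is at most $2$ at $\delta=1/3$. So if $\delta>1/3$, then $\kappa\Theta\le\Theta\le2\delta$. ∎

We can now prove the main result of this section.

**Theorem 2.2.** *Let $f$ be entire. Suppose that Newton's method converges to a simple zero of $f$ from every point of $U(x_0,R)\subset\mathbb C$, and put $\eta=|f(x_0)/f'(x_0)|$. Then:*

(a) *For every $x\in U(x_0,R)$,*
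$$\left|\frac{f''(x)}{f'(x_0)}\right|\le\frac{2R(R+\eta)}{(R-|x-x_0|)^3}. \tag{2.6}$$

(b) *If $R\ge(3+2\sqrt3)\eta$, then criterion (1.4) holds at $x_0$.*

(c) *Both assertions are sharp, even for polynomials. For each ratio $\eta/R\in[0,1/3)$, equality in (2.6) is approached at every point of a radius. Assertion (b) is false with any smaller constant.*

*Proof.* Normalize $x_0=0$ and $R=1$. We may assume that $f$ is not affine.

(a) Basins of distinct zeros are open and disjoint. Hence $\mathbb D$ lies in one component $V$ of the basin of one simple zero $x^*$. Fix $z\in\mathbb D$, define $T$ and $g$ by (2.1), and put $M=T^{-1}\circ N\circ T$. Assume first that $g(0)g'(0)\neq0$. We claim that (2.3) holds.

Suppose that $V$ is the immediate basin. Then $V$ is simply connected, $N(V)\subseteq V$ and $N'(x^*)=0$. Moreover $V\ne\mathbb C$, since otherwise $N$ would be a nonlinear entire map with empty Julia set. So Lemma 2.1 applies with $W=T^{-1}(V)$.

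Suppose that $V$ is another component. If $N(V)$ met $V$, then $V$ would be invariant and its points could not converge to $x^*$. Hence $|M|\ge1$ on $\mathbb D$. The Schwarz–Pick lemma for $1/M$ gives $|M'(0)|\le|M(0)|^2-1$, which implies (2.3).

Now $M(0)=-g(0)/g'(0)$ and $M'(0)=g(0)g''(0)/g'(0)^2$, so (2.3) reads
$$|g''(0)|\le2|g(0)|+2|g'(0)|. \tag{2.7}$$
Since $g'(0)=f'(z)(1-\bar zN(z))$, the points $z$ with $g(0)g'(0)\ne0$ are dense in $\mathbb D$. By continuity, (2.7) holds for all $z\in\mathbb D$. With $t=|z|$, formulas (2.2) give
$$|f''(z)|\le\frac{2E}{(1+t)(1-t)^2},\qquad E=|f(z)|+(1-t)|f'(z)|. \tag{2.8}$$
Along a radius, $E$ is a locally Lipschitz function of $t$. Almost everywhere,
$$E'\le|f'|-|f'|+(1-t)|f''|\le\frac{2E}{1-t^2}.$$
Thus $E(t)\le E(0)(1+t)/(1-t)$, where $E(0)=(1+\eta)|f'(0)|$. Substitution in (2.8) proves (2.6).

(b) By (2.6), for $0\le t<1$,
$$\psi(t)\le\eta-t+\frac{(1+\eta)t^2}{1-t}=\frac{(2+\eta)t^2-(1+\eta)t+\eta}{1-t}. \tag{2.9}$$
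The numerator has discriminant $1-6\eta-3\eta^2$, which is nonnegative exactly when $\eta\le1/(3+2\sqrt3)$. In that case (1.4) holds with $t=(1+\eta)/(4+2\eta)$.

(c) For $0\le a<1$ let
$$f_a(z)=\frac{(z-a)(1-az)}{1+z}.$$
Its first step at $0$ has length $\eta_a=a/(1+a+a^2)$, which runs through $[0,1/3)$. Also
$$\frac{f_a''(z)}{f_a'(0)}=-\frac{2(1+\eta_a)}{(1+z)^3}.$$
So $f_a$ gives equality in (2.6) on $(-1,0]$, and equality in (2.9).

Up to a constant factor, $f_a$ is a transform (2.1) of $u/(1+u)$, whose Newton map is $-u^2$. Therefore, given $R<1$, there is a closed disc $\Delta$ with $U(0,R)\subset\Delta\subset\mathbb D$ on which $f_a'\ne0$ and which the Newton map sends into its interior. Both properties pass to the Taylor polynomials $p_n$ of $f_a$ for large $n$. By the Schwarz lemma, Newton's method for $p_n$ then converges on $\Delta$ to a fixed point, which is a simple zero. Letting $n\to\infty$ and $R\to1$ shows that (2.6) is sharp.

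Finally, let $0<c<3+2\sqrt3$. Choose $a$ and $R$ with $\eta_a>1/(3+2\sqrt3)$ and $c\eta_a<R<1$. The majorant $\psi$ of $f_a$ is positive on $[0,1/2]$, and $\psi'(1/2)>0$. The same holds for $p_n$ when $n$ is large. By convexity the majorant of $p_n$ is positive everywhere, so (1.4) fails. ∎

If the disc also contains the iterates, the same threshold serves for the majorants of all orders in [1]. These are
$$g_m(t)=\eta-t+\sum_{k=2}^mc_k\frac{t^k}{k!}+\int_0^tL_m(s)\frac{(t-s)^m}{m!}\,ds,\qquad g_\infty(t)=\eta-t+\sum_{k\ge2}c_k\frac{t^k}{k!}.$$
We take the least possible data: $c_k=|f^{(k)}(x_0)/f'(x_0)|$, and $L_m(r)$ is the Lipschitz constant of $f^{(m)}/f'(x_0)$ on $\bar U(x_0,r)$.

**Proposition 2.3.** *Let $f$ be holomorphic on $U(x_0,R)$ and have a zero there. Suppose that $f'\neq0$ on this disc and that $N$ maps the disc into itself. Then $c_k/k!\le(R+\eta)/R^k$ for all $k\ge2$. If $R\ge(3+2\sqrt3)\eta$, every $g_m$ with $2\le m\le\infty$ has a zero in $[0,R)$.*

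*Proof.* Normalize the disc to $\mathbb D$ and the zero to $a\in[0,1)$. Apply (2.1) with $z=a$. The Newton map $M$ of $g$ satisfies $|M(u)|\le|u|^2$, so $ug'/g=1/(1-M(u)/u)$ has real part above $1/2$. By Herglotz's theorem,
$$g(u)=g'(0)\,u\exp\Bigl(-\int\log(1-\tau u)\,d\mu(\tau)\Bigr)$$
for a probability measure $\mu$ on the unit circle. Transforming back gives, up to a constant factor,
$$f(z)=(z-a)(1-az)h(z),\qquad h(z)=\exp\Bigl(-\int\log\Bigl(1-\frac{a+\tau}{1+a\tau}z\Bigr)d\mu(\tau)\Bigr).$$
The function $zh(z)$ is starlike of order $1/2$. The Marx–Strohhäcker theorem [16, 7] states that such a function has $\operatorname{Re}h>1/2$. Hence $h(z)=\int(1-\tau z)^{-1}d\nu(\tau)$ for another probability measure $\nu$ on the circle.

Put $b=\int\tau\,d\nu$. The Taylor coefficients of $f$ are $a_0=-a$, $a_1=1+a^2-ab$ and
$$a_k=\int\tau^{k-1}(1+a^2-2a\operatorname{Re}\tau)\,d\nu(\tau)\qquad(k\ge2).$$
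Thus $|a_k|\le1+a^2-2a\operatorname{Re}b\le|a_0|+|a_1|$, which is the first assertion. Consequently $g_m\le g_\infty$, and $g_\infty$ is bounded by the right side of (2.9). This gives the second assertion. ∎

**Remark 2.4.** Taking $x=x_0$ in (2.6) gives a divergence test. Let $f$ be entire with $f'(x_0)f''(x_0)\neq0$, and put $\ell=|f''(x_0)/f'(x_0)|$. Every disc about $x_0$ of radius greater than
$$\frac{1+\sqrt{1+2\ell\eta}}{\ell} \tag{2.10}$$
contains a point from which Newton's method does not converge to a simple zero. This differs by one sign from the formula for Kantorovich's uniqueness radius.

## 3. Semi-local converse for operators

We now fix the starting point and vary the right-hand side. Criterion (1.4) depends on the right-hand side only through $\eta$, so it always certifies a whole ball of equations.

Let $F'(x_0)$ be invertible. Call $\beta>0$ *admissible at $x_0$* if Newton's method for $F(x)=y$ converges from $x_0$ to a regular solution for every $y\in B_2$ with
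$$\|F'(x_0)^{-1}(F(x_0)-y)\|<\beta .$$
If (1.4) holds with $\beta$ in place of $\eta$, then $\beta$ is admissible. For the converse, put
$$P(v)=\tfrac12F'(x_0)^{-1}F''(x_0)(v,v),$$
and let $P^n$ be the $n$-th iterate of $P$.

**Proposition 3.1.** *Let $B_1,B_2$ be complex Banach spaces, and let $\beta$ be admissible at $x_0$. Then $P^n(v)\to0$ whenever $\|v\|<\beta$. In particular, if $P(v)=\lambda v$ with $\|v\|=1$, then $|\lambda|\beta\le1$.*

*Proof.* Let $\|v\|<\beta$, and choose $r>1$ with $r\|v\|<\beta$. For complex $t$ with $|t|<r$ put $y(t)=F(x_0)-tF'(x_0)v$. Let $N_t$ be the Newton map of $F-y(t)$, and let $x_n(t)$ be its iterates from $x_0$. They are holomorphic in $t$ and converge pointwise to a regular solution $x_\infty(t)$.

The convergence is locally uniform. Indeed, fix $t_0$. The map $N_{t_0}$ fixes $x_\infty(t_0)$ and has derivative zero there. So there is a closed ball about this point that $N_t$ maps into itself, with Lipschitz constant at most $1/2$, for all $t$ near $t_0$. Some $x_k(t_0)$ lies in the interior of the ball, and then so does $x_k(t)$ for $t$ near $t_0$.

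It follows that $x_\infty$ is holomorphic and that $e_n=x_n-x_\infty$ tends to zero uniformly on $|t|=1$. All $x_n(0)$ equal $x_0$, and $F(x_\infty(t))=y(t)$ gives $e_0(t)=tv+O(t^2)$. For fixed $n$ and $t\to0$, Taylor's formula gives
$$e_{n+1}=F'(x_n)^{-1}\bigl[F(x_\infty)-F(x_n)+F'(x_n)e_n\bigr]=P(e_n)+O\bigl(|t|\,\|e_n\|^2\bigr).$$
By induction, $e_n(t)=t^{2^n}P^n(v)+O(t^{2^n+1})$. Cauchy's estimate yields
$$\|P^n(v)\|\le\max_{|t|=1}\|e_n(t)\|\to0 .$$
For a unit vector with $P(v)=\lambda v$ and $\lambda\ne0$, we have $P^n(sv)=(\lambda s)^{2^n}v/\lambda$. Hence $|\lambda|s<1$ for all $0<s<\beta$. ∎

For potential operators, this eigenvalue bound becomes a norm bound. Let $\Omega$ be an open convex subset of a real Hilbert space $H$. Suppose that $\Phi:\Omega\to\mathbb R$ has the following properties.

1. Its gradient extends to a holomorphic map $F$ on an open set $D\supseteq\Omega$ in the complexification of $H$.
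2. Each $\Phi''(x)$ is coercive. It defines the energy norm $\|u+iw\|_x^2=\Phi''(x)(u,u)+\Phi''(x)(w,w)$.
3. Each cubic form $h\mapsto\Phi'''(x)(h,h,h)$ is weakly sequentially continuous. This is automatic when $\dim H<\infty$.

Admissibility at $x\in\Omega$ refers to the norm $\|\cdot\|_x$ and to complex right-hand sides.

**Theorem 3.2.** *Under assumptions 1–3:*

(a) *If $\beta$ is admissible at $x_0\in\Omega$, then*
$$|\Phi'''(x_0)(h,k,l)|\le\frac2\beta\,\|h\|_{x_0}\|k\|_{x_0}\|l\|_{x_0}\qquad(h,k,l\in H). \tag{3.1}$$

(b) *If $\beta$ is admissible at every point of $\Omega$, then the self-concordance inequality (3.1) holds throughout $\Omega$. Moreover, (1.5) holds with $\gamma=1/\beta$ in the real space $(H,\|\cdot\|_{x_0})$, for all $x_0,x\in\Omega$ with $\|x-x_0\|_{x_0}<\beta$.*

(c) *The constants in (a) and (b) are attained in every finite dimension.*

*Proof.* (a) In the energy inner product, $\langle P(h),k\rangle_{x_0}=\frac12\Phi'''(x_0)(h,h,k)$. By assumption 3, the odd function $\langle P(h),h\rangle_{x_0}$ attains its maximum $\lambda\ge0$ on the real unit ball. If $\lambda>0$, a maximizer $v$ has norm one, and the Lagrange multiplier rule gives $P(v)=\lambda v$. Proposition 3.1 shows that $\lambda\le1/\beta$.

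This proves (3.1) for $h=k=l$. The general case follows from Banach's theorem [3]: the norm of a symmetric multilinear form on a Hilbert space equals its norm on the diagonal.

(b) We follow the standard argument for self-concordant functions [12]. Let $x(t)=x_0+tu$ with $\|u\|_{x_0}=1$. By (3.1) at $x(t)$,
$$\frac{d}{dt}\|h\|_{x(t)}\le\gamma\|u\|_{x(t)}\|h\|_{x(t)} .$$
Taking $h=u$ gives $\|u\|_{x(t)}\le1/(1-\gamma t)$. It follows that $\|h\|_{x(t)}\le\|h\|_{x_0}/(1-\gamma t)$ for every $h$. Therefore
$$\bigl|\langle F'(x_0)^{-1}F''(x(t))(h,k),l\rangle_{x_0}\bigr|=|\Phi'''(x(t))(h,k,l)|\le\frac{2\gamma\,\|h\|_{x_0}\|k\|_{x_0}\|l\|_{x_0}}{(1-\gamma t)^3}.$$

(c) Take $\Phi(x)=-\sum_i\log x^{(i)}$ on the positive orthant, with $D=(\mathbb C\setminus\{0\})^n$. A Newton step for $F(x)=y$ squares each number $e_i=1+x^{(i)}y^{(i)}$. The first step has energy norm $(\sum|e_i|^2)^{1/2}$. Hence $\beta=1$ is admissible everywhere. Equality holds in (3.1) along a coordinate axis, and in (1.5) when one coordinate decreases. ∎

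**Remark 3.3.** In case (b), criterion (1.4) holds in the real space for every real right-hand side with $\eta\le(3-2\sqrt2)\beta$, provided that the real ball $\bar U(x_0,(1-1/\sqrt2)\beta)$ lies in $\Omega$. The classical theory thus recovers a fixed fraction of any such uniform guarantee, whatever the dimension and however the guarantee was proved.

## 4. Converse on a ball containing the iterates

In this section $B_1$ is a complex Hilbert space and $F$ need not be a gradient. Call a ball in $D$ *invariant* if $F'$ is invertible on it and $N$ maps it into itself. For a ball centered at a solution this is a starlikeness condition, and the flow used below is a standard tool for starlike mappings [17, 7].

**Theorem 4.1.** *Let $F(x^*)=0$ and let $U(x^*,\rho)$ be invariant. Then, with $\gamma=1/\rho$,*
$$\|F'(x^*)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x^*\|)^3}\qquad\text{for }\|x-x^*\|\le\rho/2. \tag{4.1}$$
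*The bound is attained in every nonzero complex Hilbert space.*

*Proof.* Normalize $x^*=0$, $\rho=1$ and $F'(0)=I$. Differentiating $F'(z)(z-N(z))=F(z)$ gives
$$F''(z)(h,z-N(z))=F'(z)N'(z)h. \tag{4.2}$$
So $N(0)=0$ and $N'(0)=0$, and the Schwarz lemma gives $\|N(z)\|\le\|z\|^2$.

*Step 1: a joint estimate for $N$, $N'$ and $N''$.* Let $0<r=\|z\|<1/2$, $d=1-r$ and $\|h\|=1$. Put
$$n_0=\|N(z)\|,\qquad n_1=\|N'(z)h\|,\qquad n_2=\tfrac12\|N''(z)(h,h)\|.$$
For complex $\zeta$ with $|\zeta|<d$,
$$\|N(z+\zeta h)\|\le r^2+|\zeta|^2+2\operatorname{Re}\bigl(\zeta\langle h,z\rangle\bigr).$$
Taking $\zeta=0$, and then using Cauchy's formula on $|\zeta|=r$, we get
$$n_0\le r^2,\qquad n_1\le2r. \tag{4.3}$$
Parseval's identity on circles with $|\zeta|\to d$ gives
$$n_0^2+d^2n_1^2+d^4n_2^2\le r^4+4r^2d^2+d^4 .$$
Apply $n^2\ge2cn-c^2$ to the three terms, with $c=r^2$, $2r$ and $1$ respectively. The result is
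$$d^4(n_2-1)\le r^2(r^2-n_0)+2rd^2(2r-n_1).$$
By (4.3) and $r\le d$,
$$d\,n_2\le d+\frac{r^2-n_0}{d}+2(2r-n_1). \tag{4.4}$$

*Step 2: the Newton flow.* Fix $z$ with $0<\|z\|<1/2$ and a unit vector $h$. Let $z(t)=S_t(z)$ solve $\dot z=N(z)-z$ with initial value $z$. From now on $r=\|z(t)\|>0$ and $d=1-r$. Since
$$\dot r\le n_0-r\le-rd, \tag{4.5}$$
the solution exists for all $t\ge0$ and tends to zero. Also $F(z)=e^tF(S_t(z))$.

Put $u=e^tS_t'(z)h$ and $w=e^tS_t''(z)(h,h)$. Then $u(0)=h$, $w(0)=0$ and
$$\dot u=N'(z(t))u,\qquad \dot w=N'(z(t))w+e^{-t}N''(z(t))(u,u).$$
In particular $u$ never vanishes. By (4.3) and (4.5),
$$\|u(t)\|\le\exp\int_0^\infty2r\,dt\le(1-\|z\|)^{-2}.$$
Since $F'(z)h=F'(z(t))u(t)$, letting $t\to\infty$ gives
$$\|F'(z)\|\le(1-\|z\|)^{-2}. \tag{4.6}$$
A second differentiation gives
$$F''(z)(h,h)=e^{-t}F''(z(t))(u,u)+F'(z(t))w .$$
The first term tends to zero. By (4.2), the second term has time derivative $e^{-t}F'(z(t))N''(z(t))(u,u)$. Using (4.6) at $z(t)$, we obtain
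$$\|F''(z)(h,h)\|\le\int_0^\infty V\,d\,n_2\;dt,\qquad V=\frac{2e^{-t}\|u\|^2}{d^3}, \tag{4.7}$$
where the $n_j$ are taken at $z(t)$ in the direction $u/\|u\|$.

*Step 3: comparison.* By (4.5), (4.4) and (4.3),
$$\frac{\dot V}{V}+d\,n_2\le-1+2n_1+\frac{3(n_0-r)}{d}+d\,n_2\le3r+\frac{2n_0+r^2-3r}{d}\le0 .$$
The integrand in (4.7) is therefore at most $-\dot V$, so
$$\|F''(z)(h,h)\|\le V(0)=\frac{2}{(1-\|z\|)^3}.$$
Polarization and the parallelogram law give the same bound for the bilinear norm. The cases $\|z\|=0$ and $\|z\|=1/2$ follow by continuity.

For sharpness, fix a unit vector $e$ and let $F(z)=z/(1-\langle z,e\rangle)$. Then $N(z)=\langle z,e\rangle z$, so the unit ball is invariant, and $F''(re)(e,e)=2e/(1-r)^3$. ∎

The ball may also be centered at the starting point.

**Proposition 4.2.** *Let $U(x_0,R)$ be invariant and contain a solution $x^*$. If $R\ge13\eta$, then criterion (1.4) holds at $x_0$.*

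*Proof.* Normalize $x_0=0$ and $R=1$. Write $x^*=ae$ with $a\ge0$ and $\|e\|=1$. The map $\zeta\mapsto\langle N(\zeta e),e\rangle$ sends $\mathbb D$ into itself and fixes $a$ with multiplier zero. As in (2.4), $\eta\ge a/(1+a+a^2)$. Hence $a\le6-\sqrt{35}<0.084$.

The Schwarz lemma on $U(x^*,1-a)$ gives
$$\|N(x)-x^*\|\le\frac{1+a}{(1-a)^2}\|x-x^*\|^2 .$$
So $U(x^*,\rho)$ is invariant for $\rho=0.77$, and $a/\rho<0.11$. Integrating (4.1) and applying the Banach lemma yields
$$\|F'(x_0)^{-1}F'(x^*)\|\le\frac1{2-0.89^{-2}} .$$
Using (4.1) again, we obtain for $0\le s\le0.39$
$$\frac{\psi(\rho s)}{\rho}\le\frac\eta\rho-s+\frac{s^2}{(2\cdot0.89^2-1)(0.89-s)}.$$
At $s=0.18$ the right side is less than $0.1-0.18+0.079<0$. ∎

**Remark 4.3.**

(a) From (4.1), Wang's local theorem [19] gives convergence on the ball of radius $\frac{5-\sqrt{17}}4\rho$. So for each holomorphic equation in a complex Hilbert space, no invariant ball about $x^*$ exceeds the radius certified by the $\gamma$-condition by a factor above $\frac{5+\sqrt{17}}2\approx4.56$.

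(b) We do not claim that $13$ is optimal. By the functions $f_a$ of Section 2, the best constant valid for all complex Hilbert spaces lies between $3+2\sqrt3\approx6.46$ and $13$.

## 5. Special cases and examples

**Example 5.1.** For $f(z)=z^n-1$ with $n\ge2$, formula (2.10) shows that a disc of convergence centered at the root $1$ has radius at most $2/(n-1)$. For $f(z)=e^z-1$, which has no critical points, a disc of convergence centered at $0$ has radius at most $2$.

**Example 5.2.** Consider the Hammerstein equation of [1, Example 4.2],
$$z(s)=1+\tau\int_0^1G(s,t)z(t)^3\,dt,\qquad\tau=1.175,$$
where $G$ is the Dirichlet Green's function of $-d^2/ds^2$. With $z=1+u$, it is the gradient equation on $H_0^1(0,1)$ of
$$\Phi(u)=\int_0^1\Bigl(\tfrac12u'^2-\tfrac\tau4(1+u)^4\Bigr)ds .$$
Assumptions 1–3 hold on a small ball $\Omega$ about $u=0$, with $D$ the whole complexified space. Let $\beta^*$ be the supremum of the numbers admissible at $0$, and put $k=\sqrt{3\tau}$.

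The energy norm $\|h\|_0^2=\int(|h'|^2-k^2|h|^2)$ satisfies
$$\|h\|_{L^2}^2\le\frac{\|h\|_0^2}{\pi^2-k^2},\qquad\|h\|_\infty^2\le\frac{\tan(k/2)}{2k}\|h\|_0^2 .$$
Hence $L(r)\le0.671+0.405r$, and (1.4) holds with $\eta=0.6$ and $t=1.1$. In the other direction, (3.1) with all three arguments equal to $\sin\pi s$ gives an upper bound. Together,
$$0.6\le\beta^*\le\frac{\pi}{4\tau}\Bigl(\frac{\pi^2-3\tau}2\Bigr)^{3/2}<3.8 .$$

**Example 5.3.** *Complex data are needed.* The function $x+e^x$ is convex and increasing, and it maps $\mathbb R$ onto $\mathbb R$. Newton's method converges for every real starting point and every real right-hand side, although the second derivative never vanishes. So Theorems 2.2 and 3.2 fail if convergence is assumed only for real data. For $x+x^3$ we have $|N(x)|\le\frac23|x|$ on $\mathbb R$. Every interval centered at $0$ is then invariant, so Theorem 4.1 also fails over the reals.

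**Example 5.4.** *Simple zeros are needed.* For $f(z)=z^n$ the method converges from every point of $U(1,1)$. At $x=x_0=1$, inequality (2.6) would give $n-1\le2(1+1/n)$, which is false for $n\ge4$.

**Example 5.5.** *Systems need an additional hypothesis.* Let $F(u,v)=(u,\,v+cu^2)$ on $\mathbb C^2$. Newton's method terminates in at most two steps for every starting point and every right-hand side, while $\|F''\|=2|c|$ is arbitrary. Thus Theorem 2.2 does not extend verbatim to systems. The potential in Theorem 3.2 cannot be omitted, and invariance in Theorem 4.1 cannot be replaced by convergence alone. Here $P\circ P=0$, in agreement with Proposition 3.1.
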